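# Exact Hedge from Inexact Views: The Regret–Communication Trade-off for Prediction at a Coordinator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online decisions are often made at one machine while their outcomes are observed at many others. Kanade, Liu and Radunović (2012) modelled this as *coordinator prediction*: in each of $T$ rounds, a coordinator follows one of $n$ experts, and the losses are revealed only to one of $k$ sites. They asked how regret trades off against communication. They suggested that forwarding a random subset of the losses is nearly optimal, a strategy that needs $\Theta(T)$ messages to match the centralized regret.

We determine the trade-off against an oblivious adversary, up to absolute constants and for any number of experts. With $C$ messages in expectation, the minimax expected regret is
$$\Theta\left(\sqrt{T\log n}+T\min\left\{1,\ \sqrt{\frac{\log n}{C}},\ \frac{\sqrt k\,\log n}{C}\right\}\right).$$
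The centralized regret therefore costs $\Theta(\min\{T,\sqrt{kT\log n}\})$ messages. Our protocol rests on a sampler that draws *exactly* from the exponential-weights distribution, using only a noisy view of the losses. The lower bound holds for arbitrary interactive protocols.

## 1 Introduction

Prediction with expert advice is a basic model of sequential decision making. In round $t=1,\dots,T$, a learner picks an expert $I_t\in[n]$, and then a loss vector $\ell_t\in[0,1]^n$ is revealed. The standard algorithm, Hedge [7], draws $I_t$ from
$$p_t=G(\eta L_{t-1}),\qquad\text{where}\quad G(x)_i=\frac{e^{-x_i}}{\sum_j e^{-x_j}},\qquad L_t=\sum_{\tau\le t}\ell_\tau. \tag{1}$$
With a suitable learning rate $\eta$, its expected loss exceeds that of the best expert by $O(\sqrt{T\log n})$, which is optimal.

Rule (1) assumes that the learner knows $L_{t-1}$. In a distributed service, this sum is scattered over the machines that observed the outcomes. In the coordinator prediction model of Kanade, Liu and Radunović [15], each $\ell_t$ arrives at one of $k$ sites, and the coordinator learns about it only through messages. Forwarding every vector takes $T$ messages. Existing techniques offer two ways to send fewer:

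- **Subsampling.** Each vector is forwarded with probability $C/T$. This is the label-efficient forecaster [4], with regret $O(T\sqrt{\log n/C})$ for $C\le T$. Reference [15] proves nearly linear communication lower bounds for a restricted family of protocols with regret $O(\sqrt T)$. On this basis it suggests that subsampling is nearly optimal even against an oblivious adversary.
- **Lazy synchronization.** The shrinking dartboard algorithm [8] implements (1) while resampling its expert only $O(\eta T)$ times in expectation. The sites can trigger these events by forwarding an $O(\eta)$ fraction of the losses, and the coordinator can poll all sites at each event. We have not seen this combination in print, but it is immediate, and it costs $O(\eta kT)$ messages.

The first approach makes no use of the sites' memory. The second rebuilds $L_{t-1}$ exactly whenever it needs a new sample. This leaves the question raised in [15]: how much communication does a given regret really require?

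**Contribution.** We answer this question by showing that the coordinator never needs to know $L_{t-1}$ accurately. It can work with a view whose error is of order $1/\eta$. An error of this size changes the probabilities in (1) by constant factors, so plugging the view into Hedge does not preserve its guarantee. We show that the resulting bias can be removed completely, at a constant factor in cost. Our results are the following.

1. We give an exact sampler for (1) from noisy views. The number of samples it needs is drawn in advance, independently of the data, and has constant expectation per site for every $n$.
2. We use it to reproduce the law of Hedge in every round with $k+O(\eta\sqrt k\,T)$ messages. After one initial broadcast, all communication goes from the sites to the coordinator.
3. We prove that the better of this protocol and subsampling is optimal at every budget. Subsampling is optimal up to about $k\log n$ messages. Beyond that point, the optimal regret falls as $1/C$ instead of $1/\sqrt C$, until it reaches the centralized rate.

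## 2 Sampled Views

**Distributed Model and Adversary.** There are $k\ge2$ sites, each linked to a coordinator, and $n\ge 2$ experts. The horizon $T\ge\log_2 n$ is known. An oblivious adversary fixes an input $(s_t,\ell_t)_{t\le T}$, with $s_t\in[k]$ and $\ell_t\in[0,1]^n$. Round $t$ has three stages:

1. The coordinator picks $I_t$, without being told $s_t$.
2. Site $s_t$ observes $\ell_t$.
3. The nodes perform finitely many synchronous communication steps.

Our protocols respect the message sizes of [15]: a message holds at most $n$ real numbers and a flag. They use private coins, and the sites need no clock.

Our lower bound allows much more. Messages may have any length, and those sent by the coordinator are free. All nodes share random coins and a clock, so silence can carry information. The results therefore hold under either convention.

**Regret and Communication.** The regret of a protocol on an input is
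$$\mathbb E\sum_{t=1}^T\ell_t(I_t)-\min_i L_T(i).$$
A protocol has *budget* $C>0$ if, on every input, it sends at most $C$ messages in expectation. We write $R^*(n,k,T,C)$ for the infimum, over such protocols, of the worst-case regret. Constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

**Standard Facts.** We use the following results.

1. **Regret of Hedge** [3]. For any nonnegative loss vectors and any expert $i$, rule (1) satisfies
$$\sum_t\langle p_t,\ell_t\rangle-L_T(i)\le\frac{\ln n}{\eta}+\frac\eta2\sum_t\sum_j p_t(j)\ell_t(j)^2. \tag{2}$$

2. **Covariance without replacement.** Draw $m$ out of $M\ge2$ given vectors uniformly without replacement. Let $\zeta$ be the sample mean minus the population mean. Then $\mathbb E\zeta=0$ and
$$\operatorname{Cov}\zeta=\left(\frac1m-\frac1M\right)\Sigma, \tag{3}$$
where $\Sigma$ is the population covariance, normalized by $M-1$.

3. **Concentration without replacement** [9, Theorem 4 and Hoeffding's lemma]. If these vectors lie in $[0,1]^n$, then for all $i,j$ and all real $\lambda$,
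$$\mathbb E\,e^{\lambda(\zeta_i-\zeta_j)}\le e^{\lambda^2/(2m)}. \tag{4}$$

### 2.1 Definition of a Sampled View

The next definition describes what the coordinator will know, without reference to how it is communicated.

**Definition 1 (Sampled View).** A *sampled view* of $L\in\mathbb R^n$ consists of a known vector $V$, a known scale $b>0$, and $k$ sources. Source $s$ supplies independent samples from an unknown distribution $P_s$ on $[0,1]^n$, independently of the other sources, and
$$L=V+b\sum_{s=1}^k\mathbb E_{Y\sim P_s}[Y]. \tag{5}$$
The *width* of the view is $b\sqrt k$.

One sample from each source gives an unbiased estimate of $L$, whose coordinates have standard deviation at most the width. In Section 4, $V$ will be the total loss reported so far, and source $s$ will represent the unreported losses of site $s$.

## 3 Sampled Views and Exact Sampling

We now show that a view of width $O(1/\eta)$ is as good as the vector itself for drawing from (1). All proofs are given in full in the Appendix.

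**The Sampler.** Put $\tau_u=(2/5)^u$ for $u\ge 0$. Draw a level $U\ge1$ with
$$\Pr[U=u]=\pi_u:=\tau_{u-1}-\tau_u=\tfrac32\,(2/5)^u. \tag{6}$$
Note that $\mathbb E\,2^U=6$.

Given $U=u$, take samples $Y_{s,1},\dots,Y_{s,2^u}$ from each source. For $r\in\{0,1,2\}$ with $r\le u$, define
$$H_{u,r}=\operatorname*{avg}_{S_1,\dots,S_k}\ G\Big(\eta V+\eta b\sum_{s=1}^k\frac1{|S_s|}\sum_{j\in S_s}Y_{s,j}\Big). \tag{7}$$
The average is over all choices of subsets $S_s\subseteq[2^u]$ of size $2^{u-r}$. Thus $H_{u,0}$ is the plug-in estimate, and $H_{u,1}$ and $H_{u,2}$ average it over half-samples and quarter-samples. Set
$$A_u=2H_{u,0}-H_{u,1},\qquad \Delta_u=2H_{u,0}-3H_{u,1}+H_{u,2}\quad(u\ge2),\qquad \Delta_1=0.$$
The sampler outputs an index drawn from
$$q_u=A_u+\frac{1-\tau_{u-1}}{\pi_u}\,\Delta_u. \tag{8}$$

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Suppose that a sampled view of $L$ has width at most $c_0/\eta$. Then $q_u$ is a probability vector for every $u$ and every realization of the samples, and the output of the sampler has law exactly $G(\eta L)$.*

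**Discussion.** Three properties of the sampler matter.

First, the level is independent of the data. The sites can therefore supply enough samples for all rounds without being asked again.

Second, the expected cost is constant. The bias of the plug-in estimate can be of order $2^{-u}$, while level $u$ costs $2^u$, so correcting that bias directly would cost the same at every level. In $\Delta_u$ the leading terms cancel, leaving $O(2^{-3u/2})$.

Third, the bound on $\Delta_u$ holds for every realization and is relative to each coordinate. This keeps (8) nonnegative without a union bound over the experts.

The theorem also applies to a single source.

**Corollary 3.** *Let $\lambda>0$. Given independent copies of a random vector $Y\in[0,1]^n$ with unknown mean $y$, one can draw $i$ with probability exactly proportional to $e^{\lambda y_i}$, using $O(1+\lambda^2)$ copies in expectation.*

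Indeed, apply Theorem 2 with $k=\lceil\lambda^2/c_0^2\rceil$, $b=1/k$, $\eta=\lambda$ and $V=0$, and let every $P_s$ be the law of $\mathbf 1-Y$.

## 4 Distributed Protocols and their Communication Bounds

### 4.1 A Protocol that Simulates Hedge

Each site cuts its own observations into chunks of length $b$. It reports the sum of every completed chunk, and a few random entries of the chunk in progress.

> **Algorithm 1.** Parameters: $\eta\le c_0/\sqrt k$ and $b=\lfloor c_0/(\eta\sqrt k)\rfloor$.
>
> **Initialization.** The coordinator draws $U$ from (6) and sends it to every site. It sets $V=0$ and keeps an empty list for each site. Site $s$ draws independent uniform positions $\phi_{s,1},\dots,\phi_{s,2^U}\in[b]$.
>
> **Site $s$, on observing the $r$-th vector of its current chunk.**
> - If $r<b$, send this vector as a *sample*, once for each $j$ with $\phi_{s,j}=r$.
> - If $r=b$, send the sum of the chunk as a *total*, and start a new chunk.
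>
> **Coordinator, on a message from site $s$.**
> - For a sample, append it to the list of $s$.
> - For a total, add it to $V$ and empty the list of $s$.
>
> **Coordinator, to predict.** Pad a copy of each list with zero vectors to length $2^U$. Use these as the samples in (7), and draw $I_t$ from (8).

If $\eta>c_0/\sqrt k$, the sites forward every vector and the coordinator runs (1).

**Theorem 4.** *For every $\eta>0$ and every input, this protocol satisfies $\Pr[I_t=i]=p_t(i)$ for all $t$ and $i$, where $p_t$ is given by (1). It sends at most $k+c_1\eta\sqrt k\,T$ messages in expectation, where $c_1=14/c_0$.*

### 4.2 A Matching Lower Bound

The factor $\sqrt k$ is unavoidable. Suppose that half of the sites favour one expert and half favour another, so that their observations cancel. During one short epoch, the adversary tilts about $\sqrt k$ sites in the same direction. No site can notice this alone, and detecting it takes $\Omega(k)$ messages. The protocol does not know which epoch is tilted, so it must pay this price in a constant fraction of them.

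**Theorem 5.** *Every protocol with budget $C$ has, on some input with losses in $\{0,1\}$, regret*
$$\Omega\left(\sqrt{T\log n}+T\min\left\{1,\sqrt{\frac{\log n}{C}},\frac{\sqrt k\log n}{C}\right\}\right).$$

### 4.3 The Regret–Communication Trade-off

Theorems 4 and 5, together with the subsampling bound, give our main result.

**Theorem 6.** *For all $n,k\ge2$, $T\ge\log_2n$ and $C>0$,*
$$R^*(n,k,T,C)=\Theta\left(\sqrt{T\log n}+T\min\left\{1,\sqrt{\frac{\log n}{C}},\frac{\sqrt k\log n}{C}\right\}\right).$$

| Budget $C$ | Order of $R^*$ | Attained by |
|---|---|---|
| up to $\log n$ | $T$ | no communication |
| $\log n$ to $k\log n$ | $T\sqrt{\log n/C}$ | subsampling [4] |
| $k\log n$ to $\sqrt{kT\log n}$ | $\sqrt k\,T\log n/C$ | Algorithm 1 |
| above $\sqrt{kT\log n}$ | $\sqrt{T\log n}$ | Algorithm 1 |

*Table 1: The trade-off when $T\ge k\log n$.*

**Implications.** Once $T/\log n$ exceeds a large enough constant, regret $O(\sqrt{T\log n})$ costs $\Theta(\min\{T,\sqrt{kT\log n}\})$ messages. Subsampling uses $\Theta(T)$ messages for this regret, and lazy synchronization uses $O(k\sqrt{T\log n})$. The suggestion of [15] is thus correct for budgets up to order $k\log n$, and fails in the range $k\log n\ll C\ll T$. Theorem 6 also shows that longer messages, shared coins, a clock and free feedback from the coordinator improve the regret by at most a constant factor.

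**Running Time.** The averages in (7) have exponentially many terms, but they can be estimated. For $u\le\log_2T$, replace $H_{u,1}$ and $H_{u,2}$ by averages of $S$ random terms, and move the resulting $q_u$ to a nearest probability vector in $\ell_1$. For larger $u$, predict arbitrarily.

Each estimated average has expected $\ell_1$ error at most $\sqrt{n/S}$, and its coefficient in $\pi_uq_u$ is $O(1)$. The law of $I_t$ therefore changes by $O(\sqrt{n/S}\log T+1/T)$. Taking $S=nT^4$ gives polynomial-time predictions and adds $O(1)$ to the regret.

## 5 Related Work and Discussion

The closest work is that of Kanade, Liu and Radunović [15]. For an adaptive adversary, they show that regret $o(\sqrt{kT})$ requires about $T/k$ messages, which subsampling matches. For an oblivious adversary, they prove that regret $O(\sqrt T)$ requires $\Omega(T^{1-\epsilon})$ messages, for every $\epsilon>0$, if the coordinator runs follow-the-perturbed-leader on the latest reported totals. Algorithm 1 lies outside this family. They also study a second model, in which the observing site itself predicts. That problem is different, since it admits regret $O(\sqrt{kT\log n})$ with no communication, and we do not treat it.

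Jia et al. [13] and Woodruff and Zhou [22] study experts whose loss is aggregated over all servers in every round, and they count bits. Their protocols have cost proportional to the inverse square of the average regret, which is linear in $T$ at the centralized rate. Work on decentralized online learning with compression, such as [23], reduces the size of messages. Low-switching algorithms [14, 8, 1] underlie the lazy baseline of Section 1.

A factor $\sqrt k$ also appears in randomized count tracking, where Huang, Yi and Zhang [11] obtain it by adding independent unbiased local estimates. Their lower bound uses the difficulty of detecting a majority of $\sqrt k$ sites. We use both ideas. A regret bound additionally requires removing the bias caused by the nonlinearity of (1). Our lower bound additionally needs exactly balanced epochs, in which a protocol cannot earn back its losses.

Our sampler is a Bernoulli factory in the sense of Keane and O'Brien [16]. Its use of increasing lower approximations follows Nacu and Peres [19] and the martingale formulation of Łatuszyński et al. [17]. Holtz, Nazarov and Peres [10] showed, for a single coin, that higher smoothness gives lighter tails for the sample size. The half-sample correction is due to Quenouille [20]. Debiasing by a random level appears in [18, 21, 2], and the difficulty of keeping such estimators nonnegative is studied in [12]. Our addition is the coordinatewise, dimension-free bound of Lemma 8.

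Exact sampling from exponential weights with unknown means was studied by Dughmi et al. [6], whose method uses $O(\lambda^4n^2\log(\lambda n))$ scalar samples. Corollary 3 uses $O((1+\lambda^2)n)$.

Several questions remain. Our guarantees are in expectation, as in [15], and Theorem 4 controls only the law of each individual prediction. We do not know whether the same trade-off holds with high probability. Our protocol also relies on the adversary being oblivious, and we have not optimized constants or the number of bits per message. Finally, it would be interesting to know which other nonlinear functions of distributed sums, such as those studied in functional monitoring [5], can be simulated exactly at the cost of tracking the sums approximately.

## A Detailed Proofs of the Upper Bounds

### A.1 Complete Proof of Exact Sampling

We first measure the effect of noise on each coordinate of $G$, relative to the size of that coordinate.

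**Lemma 7.** *There is an absolute constant $K\ge1$ for which the following holds. Let $0<\sigma\le1$, and let $\xi\in\mathbb R^n$ be a bounded, mean-zero random vector with*
$$\mathbb E\,e^{\lambda(\xi_i-\xi_j)}\le e^{\lambda^2\sigma^2/2}\qquad\text{for all } i,j,\lambda.$$
*Fix $x\in\mathbb R^n$ and $i\in[n]$, and put $p=G(x)$. Then*
$$\mathbb E\,G(x+\xi)_i\le e^{\sigma^2/2}p_i, \tag{9}$$
$$\left|\frac{\mathbb E\,G(x+\xi)_i}{p_i}-1-\Lambda_{p,i}(\operatorname{Cov}\xi)\right|\le K\sigma^3, \tag{10}$$
*where $\Lambda_{p,i}$ is a linear functional that depends only on $p$ and $i$.*

*Proof.* Put $d_j=\xi_i-\xi_j$ and $Z=\sum_jp_je^{d_j}$. Then $G(x+\xi)_i/p_i=1/Z$. Jensen's inequality gives
$$1/Z\le\sum_jp_je^{-d_j}.$$
Taking expectations proves (9). Write $\|\cdot\|_m$ for the $L^m$ norm of a random variable. The same inequality gives $\|1/Z\|_2\le e^{\sigma^2}\le e$.

For $r\in\{1,2,3\}$, since $\sigma\le1$, we have
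$$|d_j|^re^{|d_j|}\le r!\,\sigma^re^{2|d_j|/\sigma}.$$
The hypothesis gives $\mathbb E\,e^{12|d_j|/\sigma}\le2e^{72}$. Hence
$$\big\||d_j|^re^{|d_j|}\big\|_6=O(\sigma^r). \tag{11}$$

Define
$$z=Z-1,\qquad D_1=\sum_jp_jd_j,\qquad D_2=\sum_jp_jd_j^2.$$
The Taylor polynomial of $e^d$ of degree $r-1$ has error at most $|d|^re^{|d|}$. The weights $p_j$ sum to one, so (11) and Minkowski's inequality yield
$$\|z\|_6,\ \|D_1\|_6=O(\sigma),\qquad\|z-D_1\|_6=O(\sigma^2),\qquad\|z-D_1-D_2/2\|_6=O(\sigma^3).$$

Now use the identity
$$\frac1Z=1-z+z^2-\frac{z^3}{Z}.$$
We bound the three nonconstant terms in expectation.

- Since $\mathbb ED_1=0$, we have $\mathbb Ez=\frac12\mathbb ED_2+O(\sigma^3)$.
- By Cauchy–Schwarz, $|\mathbb Ez^2-\mathbb ED_1^2|\le\|z-D_1\|_2\|z+D_1\|_2=O(\sigma^3)$.
- Again by Cauchy–Schwarz, $\mathbb E[|z|^3/Z]\le\|z\|_6^3\|1/Z\|_2=O(\sigma^3)$.

Therefore
$$\mathbb E[1/Z]=1+\mathbb ED_1^2-\tfrac12\mathbb ED_2+O(\sigma^3).$$
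Both $D_1^2$ and $D_2$ are quadratic forms in $\xi$ whose coefficients depend only on $p$ and $i$. Their expectations are linear in $\operatorname{Cov}\xi$, which proves (10). ∎

From now on, fix $c_0=(64K)^{-1/3}\le1/4$.

**Lemma 8.** *Suppose that $\eta b\sqrt k\le c_0$. For every $u\ge1$ and all vectors $Y_{s,j}\in[0,1]^n$, the following hold coordinatewise:*
$$A_u\ge\tfrac13H_{u,0},\qquad|\Delta_u|\le\tfrac13\pi_uH_{u,0}.$$

*Proof.* Fix the vectors and put $M=2^u$. The only randomness in this proof is the uniform choice of the subsets in (7).

Let $x$ be the argument of $G$ in (7) for $r=0$, so that $H_{u,0}=G(x)$. For $1\le r\le\min\{2,u\}$, write the argument as $x+\xi^{(r)}$. Then $H_{u,r}=\mathbb E\,G(x+\xi^{(r)})$.

The vector $\xi^{(r)}$ equals $\eta b$ times a sum of $k$ independent, mean-zero sampling errors. Each comes from at least $M/4$ draws without replacement. By (4), $\xi^{(r)}$ satisfies the hypothesis of Lemma 7 with
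$$\sigma_u=2c_0\,2^{-u/2}\le1.$$
Inequality (9) now gives $A_u\ge(2-e^{1/2})H_{u,0}\ge H_{u,0}/3$.

The second claim is trivial for $u=1$, so let $u\ge2$. Let $\Sigma_s$ be the population covariance of the $M$ vectors of source $s$. By (3),
$$\operatorname{Cov}\xi^{(1)}=\frac{\eta^2b^2}{M}\sum_s\Sigma_s,\qquad\operatorname{Cov}\xi^{(2)}=\frac{3\eta^2b^2}{M}\sum_s\Sigma_s.$$
Fix $i$, and put $a=\Lambda_{G(x),i}(\operatorname{Cov}\xi^{(1)})$. By (10), the ratios $H_{u,1}(i)/H_{u,0}(i)$ and $H_{u,2}(i)/H_{u,0}(i)$ are within $K\sigma_u^3$ of $1+a$ and $1+3a$, respectively. Since $2-3(1+a)+(1+3a)=0$, we obtain
$$\frac{|\Delta_u(i)|}{H_{u,0}(i)}\le4K\sigma_u^3=\tfrac12\,2^{-3u/2}\le\tfrac12(2/5)^u=\tfrac13\pi_u.\qquad∎$$

**Theorem 2 (restated).** *If the view has width at most $c_0/\eta$, then each $q_u$ is a probability vector, and the output has law $G(\eta L)$.*

*Proof.* The coordinates of $A_u$ sum to one, and those of $\Delta_u$ sum to zero. By Lemma 8,
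$$q_u\ge A_u-|\Delta_u|/\pi_u\ge0.$$
So $q_u$ is a probability vector.

Now take expectations over the samples. For $v\ge0$, let $g_v$ be the expectation of the plug-in estimate based on $2^v$ samples per source. Each fixed subset in (7) consists of independent samples, so $\mathbb EH_{u,r}=g_{u-r}$. Put $a_u=2g_u-g_{u-1}$ for $u\ge1$. Then
$$\mathbb EA_u=a_u\quad(u\ge1),\qquad \mathbb E\Delta_u=a_u-a_{u-1}\quad(u\ge2).$$
Consequently $\pi_1\mathbb Eq_1=(1-\tau_1)a_1$, and for $u\ge2$,
$$\pi_u\mathbb Eq_u=\pi_ua_u+(1-\tau_{u-1})(a_u-a_{u-1})=(1-\tau_u)a_u-(1-\tau_{u-1})a_{u-1}.$$
The level $U$ is independent of the samples, so the output has law
$$\sum_{u\ge1}\pi_u\mathbb Eq_u=\lim_{u\to\infty}(1-\tau_u)(2g_u-g_{u-1}).$$
The map $G$ is bounded and continuous. By (5) and the law of large numbers, $g_u\to G(\eta L)$. Hence the limit is $G(\eta L)$. ∎

### A.2 Complete Proof of the Protocol Guarantees

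**Theorem 4 (restated).** *On every input, $I_t$ has law $p_t$ in every round, and the expected number of messages is at most $k+c_1\eta\sqrt k\,T$.*

*Proof.* If $\eta>c_0/\sqrt k$, the protocol runs Hedge itself and sends $T\le\eta\sqrt k\,T/c_0$ messages. Assume otherwise, so that $b\ge1$.

Fix an input and a round $t$. Just before round $t$, the current chunk of site $s$ contains vectors $v_{s,1},\dots,v_{s,r_s}$ with $0\le r_s<b$. Put $v_{s,r}=0$ for $r_s<r\le b$. These vectors and $V$ are determined by the input, because the chunk boundaries involve no randomness.

Let $P_s$ be the law of $v_{s,\phi}$ for a uniform $\phi\in[b]$. Then
$$L_{t-1}=V+\sum_s\sum_{r=1}^bv_{s,r}=V+b\sum_s\mathbb E_{Y\sim P_s}[Y].$$
This is a sampled view of $L_{t-1}$ of width $b\sqrt k\le c_0/\eta$.

Up to order, the padded list of site $s$ is $(v_{s,\phi_{s,j}})_{j\le2^U}$. Given $U$, these are independent samples from $P_s$, and they are independent across sites. Formula (7) does not depend on their order. By Theorem 2, $I_t$ has law $G(\eta L_{t-1})=p_t$.

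The initial broadcast costs $k$ messages, and at most $T/b$ totals are sent. Each round produces at most $\mathbb E[2^U]/b=6/b$ samples in expectation. Since $b\ge c_0/(2\eta\sqrt k)$, the expected number of messages is at most
$$k+7T/b\le k+(14/c_0)\,\eta\sqrt k\,T.\qquad∎$$

**Proof of the upper bound in Theorem 6.** Regret at most $T$ needs no messages.

*Subsampling* [4]. Forward each vector independently with probability $\rho=\min\{1,C/T\}$. Run Hedge on the estimate that equals $\ell_t/\rho$ if the vector is forwarded, and zero otherwise. This estimate is unbiased, and each coordinate has second moment at most $1/\rho$. Taking expectations in (2) bounds the regret by $\ln n/\eta+\eta T/(2\rho)$. The best choice of $\eta$ gives
$$R^*\le\sqrt{2T\ln n}+T\sqrt{2\ln n/C}. \tag{12}$$

*Exact simulation.* If $C\ge2k$, apply Theorem 4 with
$$\eta=\min\left\{\sqrt{\frac{\ln n}{T}},\ \frac{C}{2c_1\sqrt k\,T}\right\}.$$
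The budget is respected. The expected loss is $\sum_t\langle p_t,\ell_t\rangle$, so (2) gives
$$R^*\le\tfrac32\sqrt{T\ln n}+2c_1\sqrt k\,T\ln n/C. \tag{13}$$
If $C<2k$, then $\sqrt{\ln n/C}=O(\sqrt k\ln n/C)$, so (12) implies (13) up to a constant.

The smallest of these three bounds is the claimed one. The matching lower bound is Theorem 5. ∎

## B Detailed Proof of the Lower Bound

We draw the whole input at random before the protocol starts. A protocol with budget $C$ sends at most $C$ messages in expectation under any such distribution, and some fixed input has at least the average regret.

Put $d=\lfloor\log_2n\rfloor$, so that $1\le d\le T$. Label the experts by vectors $v\in\{\pm1\}^d$, using every label at least once.

### B.1 The Hard Distribution

Fix an even integer $\kappa$ with $2\le\kappa\le k$, and an integer $J\ge1$ with $dJ\le T$. Put
$$w=\left\lfloor\frac{T}{dJ}\right\rfloor,\qquad h=\left\lceil\frac{\sqrt\kappa}{2}\right\rceil.$$
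Then $w\ge T/(2dJ)$ and $\sqrt\kappa/2\le h\le\min\{\sqrt\kappa,\kappa/2\}$.

There are $d$ phases, each made of $J$ epochs of $w$ rounds. Any remaining rounds have zero loss. Independently for each phase $j$, generate the input as follows.

1. Draw a uniform sign $\varepsilon_j$.
2. Independently, with probability $1/2$ mark no epoch. Otherwise mark one uniformly chosen epoch.
3. For each epoch, draw a fresh vector $z\in\{\pm1\}^\kappa$. In an unmarked epoch, it is uniform subject to $\sum_sz_s=0$. In a marked epoch, it is uniform subject to $\sum_sz_s=2h\varepsilon_j$.
4. In each round of the epoch, draw $s_t$ independently and uniformly from $[\kappa]$. An expert with label $v$ has loss $(1-v_jz_{s_t})/2$.

For a round $t$ of phase $j$, let $a_t\in\{\pm1\}$ be the $j$-th coordinate of the label of $I_t$. Let $m_{j,e}$ be the expected number of messages sent by sites during epoch $e$ of phase $j$, conditioned on that phase having no marked epoch. This event has probability $1/2$, so
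$$\sum_{j,e}m_{j,e}\le2C. \tag{14}$$

### B.2 The Cost of Detecting a Marked Epoch

**Lemma 9.** *For every round $t$ of epoch $e$ in phase $j$,*
$$\Pr[a_t\ne\varepsilon_j\mid\text{epoch } e\text{ of phase } j\text{ is marked}]\ \ge\ \frac14-\frac{96\,m_{j,e}}{\kappa}.$$

*Proof.* Let $\mathbb P_0$ denote conditioning on phase $j$ having no marked epoch. For $\varepsilon=\pm1$, let $\mathbb P_\varepsilon$ denote conditioning on epoch $e$ being marked and $\varepsilon_j=\varepsilon$.

Let $\omega$ consist of all coins of the protocol, the input before this epoch, and the sites $s_t$ of this epoch. Under all three measures, $\omega$ has the same law and is independent of the epoch's vector $z$.

*Step 1: a decision tree.* Fix $\omega$. Simulate the epoch one communication step at a time, handling the sites in order of index within each step. The action of site $s$, which is either silence or a specific message, is determined by $\omega$, the transcript so far, and $z_s$.

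If $z_s$ has not been queried and its two possible values lead to different actions, query it. Otherwise the action is already known. The actions of the coordinator are determined by $\omega$ and the transcript.

This defines a decision tree over $z$ that determines every prediction in the epoch. Let $Q$ be the number of queries it makes. At each query, at least one of the two answers makes the queried site send a message. Put $N=\lfloor\kappa/64\rfloor$.

*Step 2: queries cost messages.* Under $\mathbb P_0$, after any $i\le N\le\kappa/4$ answers, each value of the next answer has probability at least
$$\frac{\kappa/2-i}{\kappa-i}\ge\frac13. \tag{15}$$
Each of the first $N+1$ queries, if it is made, therefore causes a message with conditional probability at least $1/3$. Different queries concern different sites, so these messages are distinct. It follows that
$$m_{j,e}\ge\frac13\sum_{i=1}^{N+1}\mathbb P_0(Q\ge i)\ge\frac{\kappa}{192}\,\mathbb P_0(Q>N). \tag{16}$$

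*Step 3: few queries reveal little.* Let $W$ be the first $N$ answers. If the tree stops earlier, complete $W$ by querying unused coordinates in order. Under each measure, $z$ is exchangeable. Hence $W$ is independent of $\omega$ and has the law of $N$ draws without replacement from an urn of $\kappa$ signs. The urn holds $\kappa/2$ plus signs under $\mathbb P_0$, and $\kappa/2+\varepsilon h$ under $\mathbb P_\varepsilon$.

After the same $i<N$ answers, the two conditional probabilities of a plus sign differ by
$$\frac{h}{\kappa-i}\le\frac{4h}{3\kappa}.$$
By (15), the probability under $\mathbb P_0$ lies in $[1/3,2/3]$. The chain rule and the inequality $\mathrm{KL}(\mathrm{Ber}(p')\|\mathrm{Ber}(p))\le(p'-p)^2/(p(1-p))$ give
$$\mathrm{KL}\big(\mathbb P_\varepsilon^{W}\,\|\,\mathbb P_0^{W}\big)\le N\cdot\frac{16h^2}{9\kappa^2}\cdot\frac92\le\frac{8N}{\kappa}\le\frac18.$$
By Pinsker's inequality, the laws of $(\omega,W)$ under $\mathbb P_\varepsilon$ and $\mathbb P_0$ are within $1/4$ in total variation.

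*Step 4: conclusion.* The event $F_\varepsilon=\{Q\le N,\ a_t=-\varepsilon\}$ is determined by $(\omega,W)$. Therefore
$$\mathbb P_\varepsilon(a_t\ne\varepsilon)\ge\mathbb P_\varepsilon(F_\varepsilon)\ge\mathbb P_0(F_\varepsilon)-\tfrac14.$$
The events $F_{+1}$ and $F_{-1}$ partition $\{Q\le N\}$. Averaging over $\varepsilon$, the probability in the lemma is at least
$$\tfrac12\mathbb P_0(Q\le N)-\tfrac14=\tfrac14-\tfrac12\mathbb P_0(Q>N).$$
Inequality (16) completes the proof. ∎

### B.3 From Detection to Regret

**Lemma 10.** *If $\kappa Jd\ge1536\,C$, then the expected regret under the hard distribution is at least $T/(32J\sqrt\kappa)$.*

*Proof.* Compare with an expert labelled $(\varepsilon_1,\dots,\varepsilon_d)$. In round $t$ of phase $j$, the protocol's loss exceeds this expert's loss by $(\varepsilon_j-a_t)z_{s_t}/2$.

The site $s_t$ is uniform, and independent of $a_t$, $z$, $\varepsilon_j$ and the marks. Averaging over $s_t$, the excess loss is zero in an unmarked epoch. In a marked epoch, it is
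$$\frac{2h}{\kappa}\,\mathbf 1\{a_t\ne\varepsilon_j\}\ge\frac{1}{\sqrt\kappa}\,\mathbf 1\{a_t\ne\varepsilon_j\}.$$
Each epoch is marked with probability $1/(2J)$. By Lemma 9 and (14), the expected regret is at least
$$\sum_{j,e}\frac{w}{2J\sqrt\kappa}\left(\frac14-\frac{96\,m_{j,e}}{\kappa}\right)\ge\frac{w}{2\sqrt\kappa}\left(\frac d4-\frac{192\,C}{\kappa J}\right)\ge\frac{wd}{16\sqrt\kappa}\ge\frac{T}{32J\sqrt\kappa}.\qquad∎$$

**Theorem 5 (restated).** *Every protocol with budget $C$ has worst-case regret*
$$\Omega\Big(\sqrt{Td}+T\min\big\{1,\sqrt{d/C},\sqrt k\,d/C\big\}\Big).$$

*Proof.* We begin with the standard centralized bound. Use $d$ phases of $m=\lfloor T/d\rfloor$ rounds, followed by zero losses. In round $t$ of phase $j$, give label $v$ the loss $(1-v_jy_t)/2$, where the $y_t$ are independent uniform signs.

Every protocol has expected loss $dm/2$. The best expert has loss $dm/2-\frac12\sum_j|S_j|$, where $S_j$ is the sum of the signs in phase $j$. Khintchine's inequality gives $\mathbb E|S_j|\ge\sqrt{m/2}$. Since $m\ge T/(2d)$, the worst-case regret is at least
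$$\tfrac14\sqrt{Td}. \tag{17}$$

For the second term, put $x=1536\,C/d$, and let $k'$ be the largest even integer not exceeding $k$. Then $k'\ge2k/3$.

*Case 1: $x\le k'$.* Take $J=1$, and let $\kappa$ be the smallest even integer that is at least $\max\{x,2\}$. Then $\kappa\le k'$ and $\kappa\le x+2$. By Lemma 10, the regret is at least
$$\frac{T}{32\sqrt{x+2}}=\Omega\big(T\min\{1,\sqrt{d/C}\}\big).$$

*Case 2: $x>k'$.* Take $\kappa=k'$ and $J=\lceil x/k'\rceil\le2x/k'$. If $dJ\le T$, Lemma 10 gives regret at least
$$\frac{T\sqrt{k'}}{64x}=\Omega\big(\sqrt k\,Td/C\big).$$
If $dJ>T$, then $T<3072\,C/k'$. In that case
$$\sqrt k\,Td/C=O(d)=O(\sqrt{Td}),$$
so (17) gives the same conclusion.

In every case, the worst-case regret is $\Omega(T\min\{1,\sqrt{d/C},\sqrt k\,d/C\})$. Averaging this bound with (17), and using $d=\Theta(\log n)$, proves Theorem 5 and completes the proof of Theorem 6. ∎
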